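# Statistically Meaningful Approximation versus Learnability: When Can a Learner Be Replaced by a Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistically meaningful (SM) approximation requires that a target class be learned by minimizing some surrogate loss over a given model class. Since the surrogate is arbitrary, we ask whether this demands anything beyond approximation and learnability. If the surrogate may depend on the input distribution and each target has a model of its own, it demands almost nothing more. On any finite class, a deterministic regularizer has at most twice the expected error of any given learner, on every target and at the same sample size. Neither assumption can be dropped. Our main construction is an explicit class $\mathcal G$ with a proper learner of expected error at most $3/(n+1)$ under every distribution, on which every distribution-free surrogate needs $\Omega(\log|\mathcal G|)$ examples. On a countable version, no sample size suffices. Giving the model one unused real weight removes these separations, but giving it any finite number of unused bits does not.

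## 1 Introduction

Empirical risk minimization (ERM) is the usual link between what a model class can express and what can be learned with it. Wei, Chen and Ma [15] built this link into a definition. A model class $\mathcal F$ *SM-approximates* a target class $\mathcal G$ if, for some surrogate loss $\bar\ell(F,x,y)$, the minimizer of the average training loss is close to the target. They proved such guarantees for circuits and Turing machines, and proposed lower bounds and comparisons of architectures as further uses of the definition.

However, a lower bound must rule out every surrogate, and surrogates are very flexible. They include all regularizers, all margin losses, and all restrictions to a subclass. They may be tailored to the target class and the sample size. The classical failures of ERM are either repaired by changing the loss or shared by every algorithm with outputs in $\mathcal F$. This leaves a basic question about the definition:

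> If some algorithm learns $\mathcal G$ using models from $\mathcal F$, does minimizing some loss do so too?

We first show that the answer is yes when the input distribution is known and distinct targets can be assigned distinct models (Theorem 3.1). For a finite class, it suffices to rank the targets in advance and return the first one consistent with the sample. This loses a factor of 2 in error against any learner, including randomized and improper ones, with no dependence on the size of the class. The result extends to countable classes on countable domains with a factor of 6.

We then show that the answer is no if either assumption is removed. If many targets share an approximating model, a learner may need only $O(1/\epsilon)$ examples while every surrogate needs $\Omega(\log|\mathcal F|)$ (Theorem 4.1). The same example shows that the factor of 2 is optimal for SM approximation. If one surrogate must serve all input distributions, as it does in both case studies of [15], the separation holds even for $\mathcal F=\mathcal G$ (Theorem 5.1). At constant error, both lower bounds match the counting bound for ordinary ERM.

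The definition was motivated by the misuse of infinite precision, but it is itself sensitive to precision. One real weight that never affects the model's output lets a loss imitate any deterministic learner that ignores the order of its examples (Proposition 2.3). Our separations survive any finite number of such unused bits.

The positive result comes from a potential function on rankings. The first lower bound uses secret sharing. The second treats training examples as voters who rank the models, and shows that an accurate learner must sometimes overrule a unanimous vote.

In summary, we give conditions under which SM approximation reduces to approximation plus learnability. We also prove lower bounds against all surrogate losses, which show that it is strictly stronger in general.

### 1.1 Related works

For binary labels, ERM learns every class of finite VC dimension [5]. Under a fixed distribution, ERM over a net learns every learnable binary class [4]. For general losses ERM can fail. It does so in stochastic convex optimization [12, 7], where regularization repairs it. In multiclass learning, different ERM rules can have very different sample complexities [8], and some learnable classes have no proper learner [9]. Asilis et al. [1] obtain nearly optimal improper learners from regularizers that depend on the test point and the unlabeled sample.

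Our lower bounds concern problems that do have a good learner with outputs in the model class, and they cover all losses. We recall a 2026 preprint of Asilis and coauthors giving a properly learnable class that defeats every regularizer. We have not checked its statement, and claim no priority for that special case of Theorem 5.1.

The closest predecessor of Theorem 3.1 is [2]. For finite problems with a known input distribution, it obtains a proper learner within a factor of 2 of optimal by *distributional regularization*, which selects a random hypothesis. The factor has the same origin as in the comparison of posterior sampling with the Bayes rule [10]. We show that an ordinary deterministic regularizer suffices, and that the comparison holds target by target.

We borrow several devices. Labels that name the target come from [8, 9]. Their use to turn the set-selection problems of [3] into proper learning problems appears in [2]. We also use Brier's score [6], Shamir's secret sharing [13], and the leave-one-out argument [11]. Minimizing a sum of per-example losses is a scoring rule in the sense of voting theory [16].

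### 1.2 Notation

Targets are functions $\mathcal X\to\mathbb R$. Models are parameter settings that compute such functions. Distinct models may compute the same function, and a surrogate may distinguish them, as the all-layer margin loss of [15] does. We write
$$\mathcal F^{[B]}=\mathcal F\times\{0,1\}^B,\qquad \mathcal F^{[\infty]}=\mathcal F\times[0,1]$$
for $\mathcal F$ with $B$ unused bits or one unused real weight. A pair $(F,w)$ computes $F$ and is called a *copy* of $F$.

The evaluation loss $\ell$ is a metric bounded by 1. For an input distribution $P$, the error is $d(F,G)=\mathbb E_{x\sim P}\,\ell(F(x),G(x))$. This covers classification once outputs are replaced by predicted labels. Our lower bounds use integer labels and $\ell(y,y')=\min\{1,|y-y'|\}$.

A sample from $G$ is $S=(x_i,G(x_i))_{i=1}^n$ with $x_i$ drawn independently from $P$ and $n\ge1$. Functions and learners are assumed measurable.

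## 2 SM approximation and learnability

**Definition 2.1** ([15, Definition 2.2]). The class $\mathcal F$ *$\epsilon$-SM-approximates* $\mathcal G$ under $P$ with sample complexity $n$ if there is a surrogate $\bar\ell:\mathcal F\times\mathcal X\times\mathbb R\to[0,1]$ with the following property. For every $G\in\mathcal G$, with probability at least $0.99$, the function
$$F\mapsto\frac1n\sum_{i=1}^n\bar\ell(F,x_i,G(x_i))$$
has a minimizer, and every minimizer has error at most $\epsilon$. We call the approximation *distribution-free* if one surrogate works for all $P$.

The convention on ties is needed. If ties could be broken by inspecting the sample, a constant loss would reproduce any learner.

**Definition 2.2.** A *learner* is a possibly randomized map from samples to functions. It *$\epsilon$-learns* $\mathcal G$ under $P$ from $n$ examples if, for each $G\in\mathcal G$, its error is at most $\epsilon$ with probability at least $0.99$. We call it *symmetric* if it is deterministic and ignores the order of the examples.

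SM approximation implies learnability with outputs in $\mathcal F$. We study the converse.

### 2.1 Background and tools

With unlimited precision, the converse is easy, because a model can store the whole sample.

**Proposition 2.3.** *Suppose $|\mathcal X|\le|\mathbb R|$. Let $A$ be a symmetric learner with outputs in $\mathcal F$, and fix $n$. Some surrogate on $\mathcal F^{[\infty]}$ has, on every sample $S$ of size $n$, a unique minimizer, which is a copy of $A(S)$. If all examples lie in a finite set $Z$, then $\lceil n\log_2|Z|\rceil$ unused bits suffice.*

Our positive result needs no such storage. Given an ordering of a finite class $\mathcal G$, let $\widehat G(S)$ be the first target consistent with $S$.

**Lemma 2.4.** *Fix $P$, $n$, a finite class $\mathcal G$, and any bounded cost $\psi(G,S)$. There is an ordering of $\mathcal G$ such that, for every $G\in\mathcal G$ and $S$ sampled from $G$,*
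$$\mathbb E\,\psi(\widehat G(S),S)\le\mathbb E\,\psi(G,S).$$

Both statements are proved in Appendix A.

## 3 SM approximation with one model per target

**Theorem 3.1.** *Let $\mathcal G$ be finite, let $P$ be any distribution, and let $A$ be any learner using $n$ examples.*

1. *Some ordering of $\mathcal G$ satisfies, for every target $G$,*
$$\mathbb E\,d(\widehat G(S),G)\le2\,\mathbb E\,d(A(S),G).$$
2. *Suppose that $A$ $\epsilon$-learns $\mathcal G$, and that there are distinct models $F_G\in\mathcal F$ with $d(F_G,G)\le\epsilon_0$ for all $G\in\mathcal G$. Then $\mathcal F$ $(2\epsilon+\epsilon_0)$-SM-approximates $\mathcal G$ with sample complexity $3n$.*
3. *If $\mathcal G$ and $\mathcal X$ are countable instead, part 2 holds with $6\epsilon$ in place of $2\epsilon$.*

Consequently, all architectures that represent a finite class exactly have the same SM sample complexity under a given $P$, up to these constants in accuracy and sample size. For Turing machines, this includes both the transformers of [15] and the unbounded-precision recurrent networks of [14]. The theorems of [15] say more than the definition requires, since they use one explicit loss for all distributions.

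### 3.1 Proof sketch for Theorem 3.1

Apply Lemma 2.4 with the cost of a candidate equal to its distance from $A(S)$. Then $\widehat G(S)$ is, on average, at least as close to $A(S)$ as the true target is. The triangle inequality gives the factor of 2. The ordering becomes a surrogate by adding a small multiple of the rank to the training error.

For countable classes we take a limit of finite orderings. A useful winner may fail to stabilize, but then it ranges over infinitely many nearby targets, one of which can stand in for it. Appendix B gives the details.

## 4 SM approximation with shared models

Classical approximation allows one model to approximate many targets. We show that this can defeat every surrogate, even when $P$ is known.

**Theorem 4.1.** *Let $k\ge4$, $m\ge3$ and $B\ge0$ be integers, and put $\epsilon=1/k$. There are a distribution $P$ on a finite domain, a finite class $\mathcal G$, and a class $\mathcal F$ of $2^m$ models such that:*

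1. *A symmetric learner with outputs in $\mathcal F$ $\epsilon$-learns $\mathcal G$ from $18/\epsilon$ examples.*
2. *$\mathcal F^{[B]}$ does not $\frac12$-SM-approximate $\mathcal G$ with any $n\le m-2$.*
3. *$(\mathcal F\cup\mathcal G)^{[B]}$ does not $(2\epsilon-3\epsilon^2)$-SM-approximate $\mathcal G$ with any $n\le m-2$.*

Ordinary ERM reaches error $1/2$ with $O(m)$ examples, so part 2 is tight. Part 3 shows that the factor of 2 in Theorem 3.1(2) cannot be reduced. This remains so if we allow any surrogate and any sample size that depends only on $n$ and $\epsilon$.

**Corollary 4.2.** *For $\epsilon=1/k\le1/4$, there are countable classes $\mathcal F,\mathcal G$ and a distribution $P$ for which $\mathcal F^{[\infty]}$ $\epsilon$-SM-approximates $\mathcal G$ with $18/\epsilon$ examples. For no finite $B$ and $n$ does $\mathcal F^{[B]}$ $\frac12$-SM-approximate $\mathcal G$.*

With binary labels, the net argument of [4] loses only a constant factor in error and a factor $O(1/\epsilon)$ in sample size. The gap can still exceed every constant.

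**Proposition 4.3.** *For all integers $K\ge1$ and $B\ge0$, there are $\epsilon>0$, a distribution $P$, and finite binary classes $\mathcal F,\mathcal G$ with the following property. A learner with outputs in $\mathcal F$ $\epsilon$-learns $\mathcal G$ from $21/\epsilon$ examples, but $\mathcal F^{[B]}$ does not $K\epsilon$-SM-approximate $\mathcal G$ with any $n\le K/\epsilon$.*

### 4.1 Proof sketch for Theorem 4.1

The models are parity functions. A target follows one parity, except on an $\epsilon$ fraction of inputs, where it reveals a secret share of that parity's index. Three shares determine the index, but the shares are pairwise independent.

We show that loss minimization over a bounded number of models behaves almost as if the shares were independent noise. It must then identify an $m$-bit parity from at most one bit per example. The full proof is in Appendix C.

## 5 Distribution-free SM approximation

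We now let the models be the targets themselves, and require one surrogate for all distributions.

Let $k$ be a power of 4, let $m\ge2$, and put $q=k^m$. Write $\operatorname{Tr}:\mathbb F_q\to\mathbb F_k$ for the field trace. The domain is $\mathbb F_q^3$. For $g=(a,b,c,j)\in\mathbb F_q^3\times\mathbb F_k$, define
$$\Pi_g=\{x:x_3=ax_1+bx_2+c\},\qquad H_g=\{x\in\Pi_g:\operatorname{Tr}(x_2+bx_1)=j\}.$$
Thus $H_g$ is a union of parallel lines filling a $1/k$ fraction of a plane. Choose distinct positive integers $\nu_g$, and let $\mathcal G_{k,m}$ consist of the $k^{3m+1}$ functions
$$G_g(x)=\begin{cases}0&x\in H_g,\\ \nu_g&x\notin H_g.\end{cases}$$

**Theorem 5.1.** *Let $B\ge0$ and suppose $k\ge2^{B+3}$.*

1. *A symmetric learner with outputs in $\mathcal G_{k,m}$ has expected error at most $3/(n+1)$ for every target, distribution and $n$.*
2. *Let $n<m/2$. For every surrogate on $\mathcal G_{k,m}^{[B]}$, there are a target and a distribution under which, with probability at least $1-5/k$, some minimizer has error at least $1-2^{B+2}/k$.*

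With $B=0$ and $k=16$, every surrogate needs $\Omega(\log|\mathcal G_{k,m}|)$ examples to reach error below $3/4$. Any consistent rule reaches constant error with $O(\log|\mathcal G_{k,m}|)$ examples. So on this class, the choice of loss can save at most a constant factor.

The proof uses only that the average of the losses is monotone in each of them. It therefore also covers minimizing their maximum, median or trimmed mean. Choosing distinct $\nu_g$ just below 1 gives the analogous separation for absolute or squared loss on $[0,1]$.

**Corollary 5.2.** *There is a countable class $\mathcal G$ on a countable domain such that, for every $\epsilon\in(0,1)$:*

1. *Under each fixed $P$, the class $\mathcal G$ $\epsilon$-SM-approximates itself with $O(1/\epsilon)$ examples.*
2. *$\mathcal G^{[\infty]}$ $\epsilon$-SM-approximates $\mathcal G$ distribution-free with $O(1/\epsilon)$ examples.*
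3. *For no finite $B$ and $n$ does $\mathcal G^{[B]}$ $\epsilon$-SM-approximate $\mathcal G$ distribution-free.*

### 5.1 Proof sketch for Theorem 5.1

A nonzero label identifies the target, and so do three non-collinear inputs with label zero. The difficult samples lie on a line.

Call a line *slanted* if $x_1$ is not constant on it. Each slanted line lies in exactly one set $H_g$, and we call this $g$ its *owner*. The line also has many *rivals*, each covering a $1/k$ fraction of it. The learner recognizes the line from two points and returns its owner.

A surrogate scores one point at a time, without knowing the line. A function that is a rival on one line through that point owns another such line, and these roles form cycles.

**Lemma 5.3.** *Assign to each $x\in\mathbb F_q^3$ any strict ranking of the indices $g$. There is a slanted line $L$ for which at least one ninth of the rivals $g$ outrank the owner on at least a quarter of $H_g\cap L$.*

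We put the input distribution on the points where one such rival outranks the owner. Every training example then prefers that rival, so the owner is not selected. Almost every other choice is inaccurate, and fewer than $m/2$ examples cannot reveal which rival was used. Appendix D contains the proof.

## 6 Conclusion

With a known input distribution and a separate model for each target, SM approximation of a finite class amounts to approximation plus learnability, at a sharp factor of 2 in error. Without either assumption, a simple learner can outperform every surrogate loss by an unbounded amount.

Our positive result is existential and gives no efficient way to find or minimize the surrogate. We also leave open whether it extends to uncountable classes, and how large the gaps can be for binary labels.

## References

[1] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. COLT, 2024.

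[2] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Proper learnability and the role of unlabeled data. ALT, 2025.

[3] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.

[4] G. Benedek, A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

[6] G. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 1950.

[7] T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.

[8] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.

[9] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

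[10] D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

[11] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

[12] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[13] A. Shamir. How to share a secret. *CACM*, 1979.

[14] H. Siegelmann, E. Sontag. On the computational power of neural nets. *JCSS*, 1995.

[15] C. Wei, Y. Chen, T. Ma. Statistically meaningful approximation: a case study on approximating Turing machines with transformers. NeurIPS, 2022. arXiv:2107.13163.

[16] H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 1975.

## A Proofs for Section 2

**Proof of Proposition 2.3.** Assign a distinct code $w(S)\in[0,1]$ to each multiset $S$ of $n$ examples. In the finite case there are at most $|Z|^n$ multisets, so the stated number of bits suffices. Let $\mu_S$ be the empirical distribution of $S$, viewed as a finitely supported vector. For the model $\theta_S=(A(S),w(S))$ and an example $z$, set
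$$\bar\ell(\theta_S,z)=\tfrac14\big(2+\|\mu_S\|_2^2-2\mu_S(z)\big)\in[0,\tfrac34].$$
Give all other models loss 1. On a sample $S'$, the average loss of $\theta_S$ is
$$\tfrac14\big(2-\|\mu_{S'}\|_2^2+\|\mu_S-\mu_{S'}\|_2^2\big),$$
which is minimized only at $S=S'$. ∎

**Proof of Lemma 2.4.** For $\mathbf x\in\mathcal X^n$, let $\mathcal S(\mathbf x)$ be the set of distinct samples obtained by labeling $\mathbf x$ with members of $\mathcal G$. Among the finitely many orderings, choose one minimizing
$$\Phi=\mathbb E_{\mathbf x\sim P^n}\sum_{S\in\mathcal S(\mathbf x)}\psi(\widehat G(S),S).$$

Fix $G$ and move it to the front, keeping the relative order of the other targets. For each $\mathbf x$, exactly one sample in $\mathcal S(\mathbf x)$ is consistent with $G$. Its first consistent target becomes $G$, and no other term changes. Hence $\Phi$ changes by
$$\mathbb E\big[\psi(G,S)-\psi(\widehat G(S),S)\big],$$
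where $S$ is sampled from $G$ and $\widehat G$ refers to the chosen ordering. By minimality, this change is nonnegative. ∎

## B Proof of Theorem 3.1

**Part 1.** Apply Lemma 2.4 to $\psi(G',S)=\mathbb E_A\,d(A(S),G')$. Then
$$\mathbb E\,d(\widehat G(S),G)\le\mathbb E\,d(\widehat G(S),A(S))+\mathbb E\,d(A(S),G)\le2\,\mathbb E\,d(A(S),G).$$

**Part 2.** Let $N=3n$. Split the sample into three blocks and run $A$ independently on each. Call $G'$ *endorsed* if it is within $\epsilon$ of at least two of the outputs. Let $\psi(G',S)$ be the probability, given $S$, that $G'$ is not endorsed.

The true target fails to be endorsed with probability at most $3(0.01)^2$. For the ordering from Lemma 2.4, the same bound holds for $\widehat G(S)$. Two endorsed functions are within $\epsilon$ of a common output. Therefore
$$\Pr\big[d(\widehat G(S),G)\le2\epsilon\big]\ge0.99.\tag{B.1}$$

Choose $\rho:\mathcal G\to(0,1)$ strictly increasing along the ordering, and set
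$$\bar\ell(F_G,x,y)=\tfrac12\mathbb 1[G(x)\ne y]+\frac{\rho(G)}{4N}.\tag{B.2}$$
This is well defined because the $F_G$ are distinct. Give all other models loss 1. The average loss of $F_G$ is below $1/(4N)$ if $G$ is consistent with the sample, and at least $1/(2N)$ otherwise. The unique minimizer is therefore $F_{\widehat G(S)}$, and (B.1) completes the proof.

**Part 3.** Enumerate $\mathcal G$, and apply (B.1) to its first $r$ members. This gives an ordering $\prec_r$. For each realizable sample $S$ of size $N$, it also gives a first consistent target $w_r(S)$, defined for all large $r$.

There are countably many realizable samples and examples. By diagonalization, pass to a subsequence along which each of the following statements has an eventually constant truth value:
$$w_r(S)=w_r(S'),\quad w_r(S)\prec_r w_r(S'),\quad w_r(S)(x)=y,\quad w_r(S)=G,\quad d(w_r(S),G)\le2\epsilon.$$

Let $v(S)$ be the sequence $(w_r(S))_r$, identified up to eventual equality, and call it a *limit winner*. The eventual truth values define a linear order on limit winners. They also define which examples a limit winner *fits* and which targets it is *close* to.

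By construction, $v(S)$ fits $S$ and precedes every other limit winner that fits $S$. By (B.1) and dominated convergence, $v(S)$ is close to the true target with probability at least $0.99$. Discard the limit winners that are close to no target.

We assign to the remaining limit winners distinct targets $G_v$, such that $d(G_v,G)\le6\epsilon$ whenever $v$ is close to $G$. Below, a *ball* is a closed ball of radius $2\epsilon$ in $(\mathcal G,d)$. There are three cases.

- If $v$ is eventually a fixed target lying in no infinite ball, let $G_v$ be that target.
- If $v$ is eventually a fixed target lying in an infinite ball, any member of that ball is an acceptable choice.
- Otherwise $v$ takes infinitely many values. Pick $G_0$ close to $v$. The ball around $G_0$ is infinite, and every target close to $v$ is within $4\epsilon$ of $G_0$. Any member of this ball is acceptable.

In the last two cases there are infinitely many acceptable choices, none of which is used in the first case. We can thus choose distinct targets greedily.

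Every countable linear order embeds in $(0,1)$. Let $\rho$ be such an embedding of the limit winners. Define the loss of $F_{G_v}$ as in (B.2), using $\rho(v)$ and the indicator that $v$ does not fit $(x,y)$. Give all other models loss 1. Whenever $v(S)$ is close to the true target, the unique minimizer is $F_{G_{v(S)}}$, and its error is at most $6\epsilon+\epsilon_0$. ∎

## C Proofs for Section 4

### C.1 Two lemmas

For a finite model class, fix an enumeration and let $\widehat\theta(S)$ be the first minimizer of the average surrogate loss.

A *chain* is a family of sets totally ordered by inclusion. An *$M$-chain family* consists of the intersections $C_1\cap\dots\cap C_M$, where each $C_h$ ranges over a fixed chain. All sets here are subsets of a finite set $Z$.

**Lemma C.1.** *Fix a surrogate on $M$ models and a model $\theta$. There is an $M$-chain family $\mathcal C$ such that, for all distributions $D,D'$ on the set $Z$ of examples,*
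$$\big|D^n(\widehat\theta=\theta)-D'^n(\widehat\theta=\theta)\big|\le n\max_{C\in\mathcal C}|D(C)-D'(C)|.$$

*Proof.* For each $\theta'$, the strict and weak sublevel sets of $z\mapsto\bar\ell(\theta,z)-\bar\ell(\theta',z)$ form a chain. Fix all examples but one. The values of the remaining example for which $\widehat\theta=\theta$ form an intersection of one set from each chain. Now replace $D$ by $D'$ one example at a time. ∎

**Lemma C.2.** *Let $D$ be a random distribution with mean $\bar D$. Suppose $\mathbb E|D(V)-\bar D(V)|\le\eta$ for every fixed set $V$. For every $M$-chain family $\mathcal C$ and integer $R\ge1$,*
$$\mathbb E\max_{C\in\mathcal C}|D(C)-\bar D(C)|\le M/R+2(R+1)^M\eta.$$

*Proof.* Group the members $C$ of each chain by the value of $\lfloor R\bar D(C)\rfloor$. There are at most $R+1$ groups per chain. The smallest and largest sets in a group differ in $\bar D$-mass by less than $1/R$.

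Replace each factor of $C\in\mathcal C$ by the smallest, or by the largest, set in its group. This gives $C^-\subseteq C\subseteq C^+$ with $\bar D(C^+\setminus C^-)\le M/R$. Hence
$$|D(C)-\bar D(C)|\le M/R+\max_\pm|D(C^\pm)-\bar D(C^\pm)|.$$
The sets $C^\pm$ come from a fixed list of at most $2(R+1)^M$ sets. Bound the maximum by the sum over this list and take expectations. ∎

For fixed $M$, we can choose $R$ so that the bound tends to zero with $\eta$, uniformly in $Z$ and $\mathcal C$.

### C.2 Completing the proofs

**Proof of Theorem 4.1.** Let $q>2^m$ be a prime, sufficiently large in terms of $k,m,B$. Every $o(1)$ below refers to $q\to\infty$ and is uniform over surrogates. Identify $i\in\{0,1\}^m$ with an element of $\mathbb F_q$ by its binary expansion.

Let $P$ be uniform on the triples $(u,t,s)\in\{0,1\}^m\times\mathbb F_q^*\times[k]$. The models are $F_i(u,t,s)=\langle i,u\rangle\bmod2$. A target is specified by a polynomial $p(t)=i+at+a't^2$ over $\mathbb F_q$ and a function $\sigma:\mathbb F_q^*\to[k]$:
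$$G(u,t,s)=\begin{cases}2+(p(t)\bmod q)&s=\sigma(t),\\F_i(u,t,s)&s\ne\sigma(t).\end{cases}$$
Call an example *marked* if its label is at least 2. We have $d(F_i,G)=\epsilon$, and $d(F_{i'},G)=\epsilon+(1-\epsilon)/2>1/2$ for $i'\ne i$.

*Part 1.* If there are three marked examples with distinct $t$, the learner interpolates $p$ and returns $F_{p(0)}$. Otherwise it returns $F_0$. Split the $18k$ examples into three equal batches. Each lacks a marked example with probability at most $e^{-6}$. The first marked examples of the batches have independent uniform values of $t$. The failure probability is thus at most $3e^{-6}+3/(q-1)<0.01$.

*Part 2.* Choose $i,a,a',\sigma$ independently and uniformly. Let $D_G$ be the law of one labeled example, and let $\bar D_i$ be its mean given $i$.

Given $i$, the pairs $(p(t),\sigma(t))$ for $t\ne0$ are uniform and pairwise independent. Indeed, the vectors $(t,t^2)$ and $(t',t'^2)$ are linearly independent for distinct nonzero $t,t'$. So for a fixed set $V$ of examples, $D_G(V)$ is an average of $q-1$ pairwise independent variables in $[0,1]$. Therefore, given $i$,
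$$\mathbb E|D_G(V)-\bar D_i(V)|\le\frac1{2\sqrt{q-1}}.\tag{C.1}$$

Apply Lemmas C.1 and C.2 with $M=2^{m+B}$ to each of the $2^B$ copies of $F_i$. Since $n\le m$, replacing $D_G^n$ by $\bar D_i^n$ changes the probability that $\widehat\theta$ is a copy of $F_i$ by $o(1)$.

Under $\bar D_i^n$, the inputs, the marks, and the marked labels are jointly independent of $i$. Once they are fixed, the sample takes at most $2^n$ values as $i$ varies. So $\widehat\theta$ is a copy of $F_i$ for at most $2^n$ indices $i$. For the actual random target, this gives
$$\Pr[\widehat\theta\text{ is a copy of }F_i]\le2^{n-m}+o(1)\le\tfrac13.\tag{C.2}$$
Some target therefore has error above $1/2$ with probability at least $2/3$.

*Part 3.* Use the same random target, and let $\widehat\theta$ be the first minimizer in $(\mathcal F\cup\mathcal G)^{[B]}$. If it lies in $\mathcal F^{[B]}$, it is also the first minimizer there. By (C.2), the probability that it lies in $\mathcal F^{[B]}$ and has error at most $1/2$ is at most $1/3$.

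Otherwise it computes a member of $\mathcal G$, with a marking function $\sigma'$ determined by the sample. Given the sample, the values $\sigma(t)$ at unseen $t$ are independent and uniform. By Chebyshev's inequality, with conditional probability $1-o(1)$, we have $\sigma'(t)\ne\sigma(t)$ for more than a $1-3\epsilon/2$ fraction of all $t$. For each such $t$, the prediction is wrong at both $s=\sigma(t)$ and $s=\sigma'(t)$. The error then exceeds $2\epsilon-3\epsilon^2$.

Since $2\epsilon-3\epsilon^2<1/2$, the average success probability is at most $1/3+o(1)$. ∎

**Proof of Corollary 4.2.** For each $r\ge3$, take the instance above with $m=B=r$. Shift the labels so that different instances use disjoint sets of integers. Let $P$ be the product of the input distributions, and let the functions of instance $r$ read only coordinate $r$. Take the unions of the model classes and of the target classes.

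Any label reveals $r$, so the learner still works, and Proposition 2.3 gives the first claim.

For the second, fix $B$ and $n$, and take $r\ge\max\{B,n+2\}$. Under a target from instance $r$, models from other instances have error 1. A successful surrogate would therefore remain successful when restricted to instance $r$. We may pad $B$ to $r$ by letting it ignore the extra bits. This contradicts Theorem 4.1(2). ∎

**Proof of Proposition 4.3.** Let $m=16K^2+3$ and let $q$ be a large prime. Put $\epsilon=1/q$ and $\lambda=2K\epsilon\le1/7$. The distribution $P$ spreads mass $\lambda$ uniformly on the cube $\{0,1\}^m$, and mass $1-\lambda$ uniformly on the grid $\mathbb F_q^*\times\mathbb F_q$.

The model $F_i$ is the parity with index $i$ on the cube and is zero on the grid. For $p(t)=i+at+a't^2$, the target equals $F_i$ on the cube and $\mathbb 1[s=p(t)]$ at a grid point $(t,s)$. Thus $F_i$ has error at most $\epsilon$, and every other model has error above $\lambda/2=K\epsilon$. Three positive grid examples with distinct $t$ determine $i$. The earlier argument, with batches of $7q$ examples, gives the learner.

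For the lower bound, choose $i,a,a'$ uniformly and define $D_G,\bar D_i$ as before. Let $\Gamma$ be uniform on the graph of $p$ in the grid, and let $U$ be uniform on the grid. Given $i$, the mean of $\Gamma$ is $U$, and (C.1) holds for this pair. If $V$ is a set of examples and $V_y$ is its set of grid inputs with label $y$, then
$$D_G(V)-\bar D_i(V)=(1-\lambda)\epsilon\big[(\Gamma-U)(V_1)-(\Gamma-U)(V_0)\big].$$
For each $y$, the sections $V_y$ of an $M$-chain family form an $M$-chain family. Since $n\epsilon\le K$, Lemmas C.1 and C.2 again let us replace $D_G^n$ by $\bar D_i^n$ at a cost of $o(1)$.

Under $\bar D_i^n$, only the labels on the cube depend on $i$. Their expected number is at most $2K^2$, so it exceeds $16K^2$ with probability at most $1/8$. Otherwise $i$ is identified with probability at most $2^{16K^2-m}=1/8$. The average success probability is at most $1/4+o(1)$. ∎

## D Proofs for Section 5

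### D.1 Owners and rivals

All arithmetic is in characteristic 2. A slanted line has a unique description
$$L=\{(s,\ \beta s+u,\ \alpha s+v):s\in\mathbb F_q\}.$$
It lies in $\Pi_g$ exactly when $a=\alpha+b\beta$ and $c=v+bu$. For such $g$, write $b=\beta+e$. In the coordinate $s$,
$$H_g\cap L=\{s:\operatorname{Tr}(es+u)=j\}.$$

The *owner* of $L$ is the index with $e=0$ and $j=\operatorname{Tr}(u)$. Its set contains $L$. The *rivals* of $L$ are the $k(q-1)$ indices with $e\ne0$.

For $e\neq0$, the map $s\mapsto\operatorname{Tr}(es)$ is a nonzero $\mathbb F_k$-linear form. Two such forms are proportional exactly when the ratio of their parameters lies in $\mathbb F_k$. This gives three facts.

- **(a)** Each rival meets $L$ in an affine $\mathbb F_k$-hyperplane, which has $q/k$ points. Exactly $k-1$ rivals give each such hyperplane.
- **(b)** Two distinct hyperplanes share at most $q/k^2$ points.
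- **(c)** An index that is neither the owner nor a rival meets $L$ in at most $1\le q/k^2$ points.

**Proof of Lemma 5.3.** Fix a point $x$. For every $(a,b)$, exactly one index with these first two coordinates has $x\in H_g$. Call it $g_x(a,b)$.

The slanted lines through $x$ correspond bijectively to the pairs $(a,b)=(\alpha+\beta^2,\beta)$. The corresponding line has owner $g_x(a,b)$. Its unique rival with parameter $e$ that contains $x$ is $g_x(a+be,b+e)$.

Choose $\omega\in\mathbb F_4\subseteq\mathbb F_q$ with $1+\omega+\omega^2=0$. On triples with $e\ne0$, define
$$T(a,b,e)=(a+be,\ b+e,\ \omega e).$$
Three applications of $T$ restore $e$ and change $b$ by $e(1+\omega+\omega^2)=0$. They change $a$ by
$$be+(b+e)\omega e+(b+e+\omega e)\omega^2e=(be+\omega e^2)(1+\omega+\omega^2)=0.$$
Hence $T$ partitions the triples into cycles of length three. The rival of each triple is the owner of the next. The ranking at $x$ has no cycles, so the rival outranks the owner in at least one triple of each cycle.

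Sum over $x$. Among all choices of a slanted line $L$, a rival $g$ and a point of $H_g\cap L$, the rival outranks the owner in at least a third. Fix a line on which this fraction is at least a third. Let $f$ be the fraction of its rivals that win on at least a quarter of their $q/k$ points. Then $f+(1-f)/4\ge1/3$, so $f\ge1/9$. ∎

### D.2 Completing the proofs

**Proof of Theorem 5.1(1).** If some label is nonzero, return the target that it names. Otherwise let $\Lambda$ be the affine hull of the inputs over $\mathbb F_q$. If $\Lambda$ is a slanted line, return its owner. In all other cases, return the first consistent function in a fixed enumeration.

Let $g$ be the target's index and $h$ the output's. When all labels are zero, we claim that
$$\Lambda\cap H_g\subseteq H_h.\tag{D.1}$$
This is immediate if $\Lambda$ is a point or a slanted line. Otherwise $\Lambda\subseteq\Pi_g\cap\Pi_h$ contains a line on which $x_1$ is constant and $x_2$ varies. That line forces $g$ and $h$ to have the same $b$. Any sample point then forces them to have the same $j$, which gives (D.1).

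Now take $n+1$ examples, and predict each from the other $n$. If some label is nonzero, there is at most one mistake. If all labels are zero, then by (D.1) a mistake occurs only at a point outside the affine hull of the others. Such points are affinely independent and lie in a plane, so there are at most three. By exchangeability, the expected error is at most $3/(n+1)$. ∎

**Proof of Theorem 5.1(2).** At each input $x$, rank the models by increasing $\bar\ell(\theta,x,0)$, breaking ties by a fixed enumeration. Let $\widehat\theta(S)$ be the first minimizer in the same enumeration. On samples whose labels are all zero, it has the following property:

> **(U)** If one model outranks $\theta$ at every input of $S$, then $\widehat\theta(S)\ne\theta$.

This is the only property we use. It can also be arranged for any coordinatewise nondecreasing function of the losses. Indeed, a model that outranks a minimizer at every sample input is again a minimizer, and repeated replacement terminates.

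Rank the indices $g$ at $x$ by their best-ranked copies. Lemma 5.3 gives a line $L$ and a set $\mathcal R$ of at least $k(q-1)/9$ rivals. Each $g\in\mathcal R$ outranks the owner on at least $q/(4k)$ points of $H_g\cap L$.

Put $\kappa=2^{B+2}\le k/2$. Since $g$ has $2^B$ copies, there is a set
$$W_g\subseteq H_g\cap L,\qquad|W_g|\ge\frac q{\kappa k},$$
on which a single copy of $g$ outranks every copy of the owner. Let $P_g$ be uniform on $W_g$, and let the target be the owner of $L$. All labels are then zero.

By (U), a sample from $P_g$ never selects a copy of the owner. Suppose it selects a copy of $h$ with $H_h\cap L\ne H_g\cap L$. Facts (b) and (c) give $|H_h\cap W_g|\le q/k^2$. The error is therefore
$$1-P_g(H_h)\ge1-\kappa/k.$$

It remains to bound the probability of the other case. Let $E_g\subseteq L^n$ be the set of input sequences for which, with zero labels, the selected index $h$ satisfies $H_h\cap L=H_g\cap L$. By (a), each sequence lies in at most $k-1$ of the sets $E_g$. Also, $P_g^n$ gives each sequence mass at most $(\kappa k/q)^n$. Hence
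$$\frac1{|\mathcal R|}\sum_{g\in\mathcal R}P_g^n(E_g)\le\frac{9(k-1)(\kappa k)^n}{k(q-1)}\le\frac{9(\kappa k)^n}{q}\le9\cdot2^{-n}k^{2n-m}<\frac5k.$$
The last step uses $n\ge1$ and $2n\le m-1$. Some $g\in\mathcal R$ thus has $P_g^n(E_g)<5/k$, which proves the theorem. ∎

**Proof of Corollary 5.2.** Take the classes $\mathcal G_{4^r,r}$ for $r\ge2$ on disjoint domains, with all the values $\nu_g$ distinct. Extend each $G_g$ by the value $\nu_g$ outside its own domain, and let $\mathcal G$ be the union.

A nonzero label still identifies the target, and a zero label identifies $r$. The symmetric learner and its bound $3/(n+1)$ therefore carry over. By Markov's inequality, it $\epsilon$-learns from $O(1/\epsilon)$ examples under every $P$. Part 1 now follows from Theorem 3.1(3), applied at accuracy $\epsilon/6$. Part 2 follows from Proposition 2.3.

For part 3, fix $B$, $n$ and $\epsilon<1$. Choose $r>2n$ with $4^r\ge2^{B+3}$ and $1-2^{B+2}/4^r>\epsilon$. For targets in $\mathcal G_{4^r,r}$ and distributions on its domain, every function from another class has error 1. A successful surrogate would thus remain successful when restricted to $\mathcal G_{4^r,r}^{[B]}$. This contradicts Theorem 5.1(2). ∎
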